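# JAMES' THEOREM FOR POSITIVE FUNCTIONALS AND APPLICATIONS TO SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a real Banach space ordered by a closed convex pointed cone. We ask whether a bounded closed convex set on which every positive functional attains its infimum must be cone compact for the weak topology. We prove that this holds for all such sets if and only if every norm bounded increasing sequence in $Y$ converges weakly. No separability, normality or interiority is assumed. The zero cone gives James' weak compactness theorem, and among Banach lattices the condition singles out the KB-spaces. Under this condition on the cones, we give two applications to sets that are bounded, closed and convex up to the cone. We characterize the star epi-closed set-valued mappings with such values and prove addition and composition rules for them. We also obtain existence and zero duality gap for feasible constrained problems whose joint image is such a set and whose Lagrangian problems are all solvable.

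**Keywords.** Cone compactness; James' theorem; Linear scalarization; Set optimization; Star epi-closedness.

## 1. INTRODUCTION

The starting point of this paper is the work of Laghdir and Echchaabaoui [1], who carried the Pareto subdifferential calculus of El Maghri and Laghdir [2] over to convex set-valued mappings. Their method is linear scalarization, and their results of Attouch–Brézis type rest on a notion designed for it. A mapping $F:X\rightrightarrows Y$ is *star $Y_+$-epi-closed* if $f\circ F$ has a closed epigraph for every $f$ in the positive polar cone $Y_+^*$. They showed that cone upper semicontinuous mappings with compact values have this property, and that closedness of the epigraph of $F$ does not imply it.

For set-valued mappings, this notion contains an existence statement. If a value $A=F(x)$ is nonempty and bounded, then

$$\text{every } f\in Y_+^* \text{ attains its infimum on } A. \tag{1.1}$$

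In other words, all weighted sum problems over $A$ are solvable. The existence theory of vector optimization relies instead on cone compactness [3], a sequential form of which is also used in set-valued subdifferential calculus [4]. Cone compactness gives solutions of nonlinear scalarizations and persists when order constraints are added. We therefore ask whether, for a bounded closed convex subset $A$ of a Banach space, (1.1) implies that

$$A \text{ is } Y_+\text{-compact for the weak topology.} \tag{1.2}$$

The converse implication is elementary.

For $Y_+=\{0\}$, this is James' theorem [5]. Several versions with fewer test functionals are known. Cascales, Orihuela and Pérez [6], answering a question of Delbaen, used the functionals that are uniformly positive on $A$ or on a given weakly compact set. Their hypothesis on the dual ball was removed by Moors [7] and Orihuela [8]. Delbaen and Orihuela [9] used Mackey open sets, and Moors and White [10] proved a local version for convex functions on open subsets of the dual. A conclusion modulo a cone appears in [6, Theorem 13], for cones with a weak\* compact base and under a sequential approximation hypothesis. In these results the test functionals fill a norm open set. This is not so in (1.1) unless $Y_+$ is zero or has a bounded base.

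For positive functionals on Banach lattices, Oikhberg and Tursi [11, Propositions 5.5 and 5.6] treated the unit balls of separable AM-spaces and of order continuous lattices. Their arguments use the lattice structure of the ball.

Our main result, Theorem 3.2, determines all the closed convex pointed cones for which the question has a positive answer. Namely, (1.1) implies (1.2) for every bounded closed convex set if and only if

$$\text{every norm bounded increasing sequence in } Y \text{ converges weakly.} \tag{W}$$

Under (W), solvability of the weighted sum problems over such a set implies solvability of every weakly lower semicontinuous monotone scalarization. Without (W), it does not even imply solvability of a Chebyshev problem with two criteria. James' theorem and its one-sided and conic forms follow as special cases (Remark 3.1). For separable spaces, we also characterize the bounded convex sets satisfying (1.2) when (W) is not assumed (Theorem 3.3).

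The proof goes through a minimax identity, in the spirit of Simons [12]. In separable spaces this identity follows from Simons' inequality [13]. In general spaces, the classical argument of James and Pryce [5, 14] subtracts a cluster point from a sequence of functionals, which destroys positivity. The identity can in fact fail (Example 3.3). We replace the subtraction by a second sequence of positive functionals, obtained as multipliers of an order constraint. This shows that a failure of the identity is inherited by approximate lower sections of $A$, and an iteration then contradicts (W). A second use of (W) brings the minimal points of the bidual closure of $A$ back to $A$.

Section 2 collects definitions and tools. Section 3, the central part of the paper, proves the minimax identity and the main theorem. Section 4 characterizes star epi-closed mappings whose values are bounded, closed and convex up to the cone, and gives their calculus under (W). Section 5 treats the constrained set-valued problem considered in [1].

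## 2. PRELIMINARIES

Throughout, $Y$ is a real Banach space ordered by a closed convex pointed cone $Y_+$. The cone may have empty interior and may be $\{0\}$. "Bounded" always means norm bounded. The cone

$$Y_+^*:=\{f\in Y^*: f\ge 0 \text{ on } Y_+\}$$

separates the points of $Y$, and the sets $P_R:=\{f\in Y_+^*:\|f\|\le R\}$ are convex and weak\* compact. A functional is *strictly positive* if it is positive on $Y_+\setminus\{0\}$. A set $Q$ is *lower* if $Q-Y_+\subseteq Q$ and *upper* if $Q+Y_+\subseteq Q$.

We regard $Y$ as a subspace of $Y^{**}$ and write $f(u)$ for the pairing of $f\in Y^*$ with $u\in Y^{**}$. The order extends to a preorder on $Y^{**}$ by

$$u\le v\iff f(u)\le f(v)\quad\text{for all } f\in Y_+^*.$$

By the bipolar theorem, this means that $v-u$ lies in the weak\* closure of $Y_+$. We put

$$d(u):=\sup_{f\in P_1}f(u),\qquad u\in Y^{**}.$$

The function $d$ is sublinear, and $d(y)=\operatorname{dist}(y,-Y_+)$ for $y\in Y$.

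For a nonempty bounded set $D\subseteq Y$, let $\widetilde D$ be its weak\* closure in $Y^{**}$, and let

$$m_D(f):=\inf_{y\in D}f(y)=\min_{u\in\widetilde D}f(u).$$

The function $m_D$ is concave and Lipschitz on $Y^*$.

**Definition 2.1.** [1] Let $X$ and $Z$ be Hausdorff locally convex spaces, with $Z$ ordered by a convex cone $Z_+$. The epigraph of $F:X\rightrightarrows Z$ is $\operatorname{epi}F:=\{(x,z):z\in F(x)+Z_+\}$.

(a) $F$ is *$Z_+$-convex* if $\operatorname{epi}F$ is convex, and *$Z_+$-epi-closed* if $\operatorname{epi}F$ is closed.

(b) $F$ is *star $Z_+$-epi-closed* if $g\circ F$ is $\mathbb R_+$-epi-closed for every $g\in Z_+^*$.

(c) A mapping $H:Y\rightrightarrows Z$ is *nondecreasing* if $y_1\le y_2$ implies $H(y_2)\subseteq H(y_1)+Z_+$.

**Definition 2.2.** Let $A\subseteq Y$.

(a) [3] $A$ is *weakly $Y_+$-compact* if every cover of $A$ by sets $U_i+Y_+$, with $U_i$ weakly open, has a finite subcover.

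(b) $A$ is *boundedly generated* if $A+Y_+=B+Y_+$ for some bounded closed convex set $B$, possibly empty.

Both properties depend only on $A+Y_+$. The sets $U_i+Y_+$ in (a) are exactly the weakly open upper sets. Thus (a) says that a family of weakly closed lower sets has a common point in $A$ whenever each finite subfamily does. In particular, every weakly lower semicontinuous nondecreasing function $h:Y\to\mathbb R\cup\{+\infty\}$ attains its infimum on a nonempty weakly $Y_+$-compact set.

**Proposition 2.1.** *A nonempty bounded set $A$ is weakly $Y_+$-compact if and only if, for every $u\in\widetilde A$, there is $a\in A$ with $a\le u$.*

*Proof.* Let $A$ be weakly $Y_+$-compact and $u\in\widetilde A$. The sets $\{y:f(y)\le f(u)+\varepsilon\}$, with $f\in Y_+^*$ and $\varepsilon>0$, are weakly closed and lower. Any finitely many have a common point in $A$. A point $a\in A$ common to all of them satisfies $a\le u$.

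Conversely, consider a cover of $A$ by weakly open upper sets. Given $u\in\widetilde A$, take $a\in A$ with $a\le u$ and a member $W$ of the cover containing $a$. There is a continuous linear map $T:Y\to\mathbb R^n$ with $\{y:|T(y-a)|<1\}\subseteq W$. The set

$$O_u:=\{v\in Y^{**}: |T^{**}(v-a-k)|<1 \text{ for some } k\in Y_+\}$$

is weak\* open, contains $u$, and satisfies $O_u\cap Y\subseteq W$. Finitely many sets $O_u$ cover $\widetilde A$, which gives a finite subcover of $A$. □

**Proposition 2.2.** *Condition* (W) *holds in each of the following cases:*

(a) *there is $q\in Y^*$ with $\|y\|\le q(y)$ on $Y_+$;*

(b) *bounded subsets of $Y_+$ are relatively weakly compact;*

(c) *$Y_+$ is normal and $Y$ contains no isomorphic copy of $c_0$.*

*A Banach lattice satisfies* (W) *if and only if it is a KB-space, that is, its bounded increasing sequences converge in norm.*

*Proof.* Let $(y_n)$ be bounded and increasing. In case (a), $\sum\|y_{n+1}-y_n\|<\infty$. In case (b), the sequence is relatively weakly compact, and its weak cluster points coincide because they agree on $Y_+^*$. In case (c), normality shows that the finite subsums of $\sum(y_{n+1}-y_n)$ are bounded. Such a series converges in a space without $c_0$, by the Bessaga–Pełczyński theorem [15].

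Now let $Y$ be a Banach lattice and let $y_n$ increase weakly to $y$. Some convex combination $z$ of the $y_n$ satisfies $\|y-z\|<\varepsilon$, and $0\le y-y_n\le y-z$ for large $n$. Hence the convergence is in norm. □

Thus (W) holds for the natural cones of $L_1$ and $\ell_2(\ell_1)$, and for the solid cones $\{y:\|y\|\le q(y)\}$, $\|q\|>1$, in any Banach space. It fails for the natural cones of $c_0$, $\ell_\infty$ and $C[0,1]$. The cone of $\ell_2(\ell_1)$ satisfies neither (a) nor (b).

We use the following classical minimax theorem, and also its version for $-\Phi$.

**Theorem 2.1.** [16] *Let $S$ be a nonempty compact convex subset of a Hausdorff topological vector space and $T$ a nonempty convex subset of a vector space. Let $\Phi:S\times T\to\mathbb R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\min_S\sup_T\Phi=\sup_T\min_S\Phi$.*

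In particular, for nonempty bounded convex sets $D\subseteq Y$ and $C\subseteq Y^*$,

$$\sup_{t\in C}m_D(t)=\min_{u\in\widetilde D}\,\sup_{t\in C}t(u). \tag{2.1}$$

Call a sequence *almost increasing* if it is the sum of an increasing sequence and a norm convergent sequence. *Almost decreasing* sequences are defined in the same way. Under (W), bounded sequences of either kind converge weakly.

**Lemma 2.1.** *Let $(y_n)$ be a sequence in $Y$.*

(i) *If $\sum d(y_n-y_{n+1})<\infty$, then $(y_n)$ is almost increasing. If $\sum d(y_{n+1}-y_n)<\infty$, then it is almost decreasing.*

(ii) *Suppose that $\alpha<\beta$ and that a bounded sequence $(t_n)$ in $Y^*$ satisfies $t_n(y_k)\ge\beta$ for $k\le n$ and $t_n(y_k)\le\alpha$ for $k>n$. Then $\bigcap_n\overline{\operatorname{co}}\{y_k:k\ge n\}=\emptyset$. In particular, $(y_n)$ has no weak limit.*

*Proof.* (i) In the first case, write $y_{n+1}-y_n=k_n+r_n$ with $k_n\in Y_+$ and $\sum\|r_n\|<\infty$. Then $y_n-\sum_{j<n}r_j$ is increasing. For the second case, change signs.

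(ii) Let $y$ belong to the intersection and let $t$ be a weak\* cluster point of $(t_n)$. Then $t_n(y)\le\alpha$ for all $n$, so $t(y)\le\alpha$. But $t(y_k)\ge\beta$ for all $k$, so $t(y)\ge\beta$. □

## 3. WEAK CONE COMPACTNESS VIA SCALARIZATION

We work with the following attainment condition on a nonempty bounded set $A$:

$$\text{there is } q\in Y^* \text{ such that every element of } q+Y_+^* \text{ attains its infimum on } A. \tag{A}$$

The choice $q=0$ gives (1.1). If $q$ is strictly positive, then only strictly positive weights are tested.

### 3.1. A minimax identity

The first lemma is a form of Simons' inequality [13] with two sequences. It reduces to that inequality when $f_n=0$. Step 1 of the proof is Pryce's diagonal argument [14], and Step 2 is Simons' construction as arranged by Oja [17].

**Lemma 3.1.** *Let $A$ be a nonempty bounded set satisfying* (A). *Let $(f_n)$ and $(s_n)$ be bounded sequences in $Y_+^*$, and put $L:=\bigcap_n\overline{\operatorname{co}}^{\,w^*}\{f_k:k\ge n\}$. Then*

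$$\inf_{y\in A}\liminf_n\,(f_n+s_n)(y)\le\sup\big\{m_A(f+g): f\in L,\ g\in\operatorname{co}\{s_n:n\ge1\}\big\}. \tag{3.1}$$

*Proof.* The set $L$ is a nonempty subset of $Y_+^*$, and

$$\liminf_n f_n(y)\le f(y)\le\limsup_n f_n(y)\qquad(f\in L,\ y\in Y). \tag{3.2}$$

Replacing $s_n$ by $s_n+\varepsilon q$ changes each side of (3.1) by at most $\varepsilon\sup_A|q|$. It therefore suffices to prove (3.1) when $s_n\in\varepsilon q+Y_+^*$ for a fixed $\varepsilon>0$.

Let $E_n$ be the set of sums $\sum_{k\ge n}\mu_ks_k$ with $\mu_k\ge0$ and $\sum\mu_k=1$. By (A), the functional $f+g$ attains its infimum on $A$ whenever $f\in L$ and $g\in E_1$. We may pass to subsequences of the pairs $(f_n,s_n)$, since this can only increase the left side of (3.1) and decrease the right side.

*Step 1. We may assume that, for each $g\in E_1$, the number $m_A(f+g)$ does not depend on $f\in L$.*

Fix $g\in E_1$ and $\eta>0$, and put $r:=\inf_{y\in A}[g(y)+\liminf_n f_n(y)]$. By (3.2), $m_A(f+g)\ge r$ for all $f\in L$. Choose $y\in A$ at which the bracket is less than $r+\eta$, and pass to a subsequence along which $f_n(y)$ tends to its lower limit. On the new, smaller set $L$ we have

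$$r\le m_A(f+g)<r+\eta.$$

Do this successively for all $g$ in a countable norm dense subset of the original set $E_1$ and all $\eta=1/j$, and take a diagonal subsequence. Since $L$ is unaffected by finitely many terms and $m_A$ is Lipschitz, the claim follows.

Write $\rho(g):=m_A(f+g)$ for $f\in L$ and $g\in E_1$. The function $\rho$ is bounded and concave. If $\kappa$ denotes the right side of (3.1), then $\rho\le\kappa$ on $E_1$ by norm continuity.

*Step 2. Construction of a functional.* Fix $\eta>0$ and put $e_0:=s_1$. Choose $g_n\in E_n$ recursively, and define $e_n\in E_1$ by

$$(2^n-1)e_n=(2^n-2)e_{n-1}+g_n.$$

At stage $n$, choose $g_n$ so that $\rho(e_n)$ is within $\eta4^{-n}$ of its supremum over all choices of $g_n\in E_n$. For $n\ge0$, put $w_n:=\sum_{j>n}2^{n-j}g_j\in E_{n+1}$. Then

$$2^nw_0=(2^n-1)e_n+w_n. \tag{3.3}$$

The element $w_{n-1}$ was an admissible choice for $g_n$, and (3.3) gives

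$$(2^n-2)e_{n-1}+w_{n-1}=(2^{n-1}-1)e_{n-1}+2^{n-1}w_0.$$

Hence, by concavity,

$$(2^n-1)\rho(e_n)\ge(2^{n-1}-1)\rho(e_{n-1})+2^{n-1}\rho(w_0)-\eta2^{-n}.$$

Summing these inequalities, we obtain

$$(2^n-1)\rho(e_n)\ge(2^n-1)\rho(w_0)-\eta. \tag{3.4}$$

*Step 3. Use of attainment.* Write $w_n=\sum_{k>n}\mu_{nk}s_k$ with convex coefficients, and put $h_n:=\sum_{k>n}\mu_{nk}f_k$. Let $f$ be a weak\* cluster point of $(h_n)$. Then $f\in L$, so $f+w_0$ attains its infimum $\rho(w_0)$ at some $a\in A$. By (3.3) and (3.4),

$$\begin{aligned}(f+w_n)(a)&=2^n(f+w_0)(a)-(2^n-1)(f+e_n)(a)\\&\le 2^n\rho(w_0)-(2^n-1)\rho(e_n)\le\kappa+\eta.\end{aligned}$$

The functional $h_n+w_n$ is a countable convex combination of the $f_k+s_k$ with $k>n$, and $f(a)$ is a cluster point of $(h_n(a))$. Therefore

$$\liminf_k\,(f_k+s_k)(a)\le\liminf_n\,(h_n+w_n)(a)\le\kappa+\eta.$$

Since $\eta>0$ is arbitrary, (3.1) follows. □

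The next lemma is the key to the nonseparable case. For $c\in A$ and $\delta>0$, consider the approximate lower section

$$A(c,\delta):=\{y\in A:d(y-c)\le\delta\}.$$

It contains $c$, and it is convex when $A$ is.

**Lemma 3.2.** *Let $A$ be a nonempty bounded convex set satisfying* (A), *and let $C\subseteq Y_+^*$ be nonempty, bounded and convex. For nonempty convex $D\subseteq A$, put $\theta(D):=\sup_{t\in C}m_D(t)$. If $\theta(D)<\alpha$ and $\delta>0$, then there is $c\in D$ with $\theta(A(c,\delta))<\alpha$.*

*Proof.* Suppose that $\theta(A(c,\delta))\ge\alpha$ for all $c\in D$. Choose $R>0$ such that $t(y)+R\delta\ge\alpha$ for all $t\in C$ and $y\in A$. For $c\in D$ and $t\in C$, Theorem 2.1 on the compact set $P_R$ gives

$$\max_{f\in P_R}\,[m_A(f+t)-f(c)]=\inf_{y\in A}\,[t(y)+R\,d(y-c)]\ge\min\{\alpha,\ m_{A(c,\delta)}(t)\}.$$

Consequently,

$$\sup_{(t,f)\in C\times P_R}[m_A(f+t)-f(c)]\ge\alpha\qquad(c\in D). \tag{3.5}$$

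Fix numbers $\theta(D)<\alpha'<\gamma<\alpha$. By (2.1), there is $u\in\widetilde D$ with $\sup_{t\in C}t(u)<\alpha'$.

Take any $y_1\in D$, and suppose that $y_1,\dots,y_n\in D$ have been chosen. The bracket in (3.5) is continuous and affine in $c$, and concave in $(t,f)$. Theorem 2.1 on $\operatorname{co}\{y_1,\dots,y_n\}$ therefore gives $s_n\in C$ and $f_n\in P_R$ with

$$m_A(f_n+s_n)\ge\lambda_n+\gamma,\qquad\text{where }\lambda_n:=\max_{k\le n}f_n(y_k). \tag{3.6}$$

Since $u\in\widetilde D$, we can then choose $y_{n+1}\in D$ with $s_j(y_{n+1})<\alpha'$ for all $j\le n$.

Apply Lemma 3.1 to a subsequence of the pairs $(f_n,s_n)$ along which the bounded sequence $(\lambda_n)$ converges, say to $\lambda$. By (3.6), the left side of (3.1) is at least $\lambda+\gamma$. By (3.2), every $f\in L$ satisfies $f(y_k)\le\lambda$ for all $k$. Every finite convex combination $g$ of the $s_n$ satisfies $g(y_k)<\alpha'$ for large $k$. Hence the right side of (3.1) is at most $\lambda+\alpha'$. This contradicts $\alpha'<\gamma$. □

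**Theorem 3.1.** *Let $A$ be a nonempty bounded convex set satisfying* (A). *Assume that* (W) *holds or that $Y$ is separable. Then, for every nonempty bounded convex set $C\subseteq Y_+^*$,*

$$\inf_{y\in A}\,\sup_{t\in C}t(y)=\sup_{t\in C}\,\inf_{y\in A}t(y). \tag{3.7}$$

*Proof.* The inequality "$\ge$" is trivial.

Suppose first that $Y$ is separable. By Theorem 2.1, the left side equals $m_A(s)$ for some $s$ in the weak\* closure of $C$. This closure is metrizable, so $s$ is the weak\* limit of a sequence $(s_n)$ in $C$. Lemma 3.1 with $f_n=0$ gives $m_A(s)\le\sup_Cm_A$.

Now assume (W), and suppose that (3.7) fails. With $\theta$ as in Lemma 3.2, choose $\alpha$ and $\beta$ such that

$$\theta(A)<\alpha<\beta<\inf_{y\in A}\sup_{t\in C}t(y).$$

We construct nonempty convex sets $D_n\subseteq A$ with $\theta(D_n)<\alpha$, starting from $D_1:=A$.

Given $D_n$, Lemma 3.2 provides $c_n\in D_n$ with $\theta(A(c_n,2^{-n}))<\alpha$. Theorem 2.1 on $\operatorname{co}\{c_1,\dots,c_n\}\subseteq A$ provides $t_n\in C$ with $t_n(c_k)>\beta$ for all $k\le n$. Put

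$$D_{n+1}:=\{y\in A(c_n,2^{-n}): t_j(y)<\alpha\text{ for all } j\le n\}.$$

By (2.1), the weak\* closure of $A(c_n,2^{-n})$ contains a point $v$ with $\sup_{t\in C}t(v)<\alpha$. The inequalities $t_j<\alpha$, $j\le n$, define a weak\* neighborhood of $v$. Hence $D_{n+1}$ is nonempty, $v\in\widetilde D_{n+1}$, and $\theta(D_{n+1})<\alpha$.

By construction, $d(c_{n+1}-c_n)\le2^{-n}$. Thus $(c_n)$ is bounded and almost decreasing, and it converges weakly by (W). But $t_n(c_k)>\beta$ for $k\le n$ and $t_n(c_k)<\alpha$ for $k>n$. This contradicts Lemma 2.1(ii). □

### 3.2. The James theorem

We next show that (3.7) reduces weak cone compactness to a question about increasing sequences.

**Lemma 3.3.** *Let $A$ be a nonempty bounded convex set such that* (3.7) *holds for all nonempty bounded convex $C\subseteq Y_+^*$. Then, for every $u_0\in\widetilde A$, there is an almost increasing sequence $(y_n)$ in $A$ with*

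$$\lim_n f(y_n)\le f(u_0)\qquad\text{for all } f\in Y_+^*.$$

*Proof.* The sections $\{v\in\widetilde A:v\le u\}$, for $u\in\widetilde A$, are nonempty and weak\* compact. By Zorn's lemma, there is $u\in\widetilde A$ with $u\le u_0$ whose section is minimal under inclusion. Thus

$$v\in\widetilde A,\quad v\le u\quad\Longrightarrow\quad u\le v. \tag{3.8}$$

*Step 1. The function $f\mapsto f(u)$ is weak\* lower semicontinuous on $P_1$.*

Let $\lambda\in\mathbb R$, put $C:=\{t\in P_1:t(u)\le\lambda\}$, and let $s$ lie in the weak\* closure of $C$. For $f\in Y_+^*$, apply (3.7) to $f+C$:

$$m_A(f+s)\le\inf_{y\in A}\sup_{t\in C}\,(f+t)(y)=\sup_{t\in C}m_A(f+t)\le f(u)+\lambda.$$

Therefore

$$\sup_{f\in Y_+^*}\,\min_{v\in\widetilde A}\,[s(v)+f(v-u)]\le\lambda.$$

By Theorem 2.1, some $v\in\widetilde A$ satisfies $s(v)+f(v-u)\le\lambda$ for all $f\in Y_+^*$. Since $Y_+^*$ is a cone, $v\le u$ and $s(v)\le\lambda$. Now (3.8) gives $s(u)\le\lambda$. Hence $C$ is weak\* closed.

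*Step 2. Let $D\subseteq A$ be convex with $u\in\widetilde D$, and let $\delta>0$. There is $y\in D$ such that $d(y-u)<\delta$ and $u$ lies in the weak\* closure of $\{z\in A:d(y-z)<\delta\}$.*

By Step 1, Theorem 2.1 applies on $P_1$ and gives

$$\inf_{y\in D}d(y-u)=\max_{f\in P_1}\,[m_D(f)-f(u)]\le0.$$

Choose $y\in D$ with $d(y-u)<\delta$. If $U$ is a convex weak\* open neighborhood of $u$, then $u$ lies in the weak\* closure of $A\cap U$. A further application of Theorem 2.1 gives

$$\inf_{z\in A\cap U}d(y-z)=\max_{f\in P_1}\,\inf_{z\in A\cap U}f(y-z)\le d(y-u)<\delta.$$

This proves the claim.

*Step 3. Iteration.* Put $D_1:=A$. Apply Step 2 to $D_n$ with $\delta=2^{-n}$ to obtain $y_n\in D_n$, and put

$$D_{n+1}:=\{z\in A:d(y_n-z)<2^{-n}\}.$$

This set is convex and $u\in\widetilde D_{n+1}$, so the construction continues. By Lemma 2.1(i), $(y_n)$ is almost increasing. In particular, $(f(y_n))$ converges for each $f\in Y_+^*$. Since $d(y_n-u)\to0$, its limit is at most $f(u)\le f(u_0)$. □

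We can now prove the main result.

**Theorem 3.2.** *Let $Y$ be a real Banach space ordered by a closed convex pointed cone $Y_+$. The following statements are equivalent.*

(i) *Every bounded increasing sequence in $Y$ converges weakly.*

(ii) *Every nonempty bounded closed convex set satisfying* (A) *is weakly $Y_+$-compact.*

(iii) *Every nonempty bounded closed convex set on which all positive functionals attain their infimum is weakly $Y_+$-compact.*

(iv) *If all positive functionals attain their infimum on a nonempty bounded closed convex set, then so does $\max\{f_0,f_1+1\}$, for all $f_0,f_1\in Y_+^*$.*

*Proof.* (i)⇒(ii). Let $A$ be such a set and $u_0\in\widetilde A$. By Theorem 3.1, Lemma 3.3 applies. The resulting sequence $(y_n)$ converges weakly by (i). Its limit $a$ belongs to $A$ and satisfies $a\le u_0$. Proposition 2.1 gives the conclusion.

The implication (ii)⇒(iii) is trivial. The implication (iii)⇒(iv) holds because the function in (iv) is weakly continuous and nondecreasing.

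(iv)⇒(i). Suppose that $(z_n)$ is bounded, increasing and not weakly convergent. We construct a set violating (iv).

The weak\* cluster points of $(z_n)$ agree on $Y_+^*$. If they all belonged to $Y$, they would coincide and the sequence would converge weakly. So some cluster point $u$ lies outside $Y$. Put $\tau:=\frac12\operatorname{dist}(u,Y)>0$.

For a finite dimensional subspace $N\subseteq Y$, the restriction of $u$ to $N^\perp$ has norm $\operatorname{dist}(u,N)\ge2\tau$. Thus there is a functional $t$ of norm at most one that vanishes on $N$ and satisfies $t(u)<-\tau$. Choosing such functionals and terms of the sequence alternately, we pass to a subsequence and find $\|t_n\|\le1$ with $t_n(z_k)=0$ for $k\le n$ and $t_n(z_k)<-\tau$ for $k>n$. By Lemma 2.1(ii),

$$\bigcap_n\overline{\operatorname{co}}\{z_k:k\ge n\}=\emptyset. \tag{3.9}$$

For $f\in Y_+^*$, put $\ell(f):=\lim_nf(z_n)=\sup_nf(z_n)$. The space $Y$ is infinite dimensional, so $Y_+^*$ contains linearly independent functionals $f_0$ and $f_1$. After translating the sequence, we may assume that $\ell(f_0)=0$ and $\ell(f_1)=-1$. Take $w\in Y$ with $f_0(w)=1$, and define

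$$\varepsilon_n:=\frac1n-f_0(z_n),\qquad y_n:=(1+\sqrt{\varepsilon_n})(z_n+\varepsilon_nw),\qquad A:=\overline{\operatorname{co}}\{0,y_1,y_2,\dots\}.$$

Then $0<\varepsilon_n\to0$, $\|y_n-z_n\|\to0$ and $f_0(y_n)>0$.

*Every $f\in Y_+^*$ attains its infimum on $A$.* Since $f(y_n)\to\ell(f)$, it suffices to find one of the points $0,y_1,y_2,\dots$ at which $f\le\ell(f)$. If $\ell(f)\ge0$, take $0$. If $\ell(f)<0$, then for large $n$,

$$f(y_n)\le(1+\sqrt{\varepsilon_n})\big(\ell(f)+\varepsilon_nf(w)\big)=\ell(f)+\sqrt{\varepsilon_n}\,\ell(f)+O(\varepsilon_n)<\ell(f).$$

Next we show that

$$\{a\in A:f_0(a)\le0\}=\{0\}. \tag{3.10}$$

Let $a$ belong to the left side. Write $a=\lim_j\sum_n\lambda_{jn}y_n$, with finite sums, $\lambda_{jn}\ge0$ and $\sum_n\lambda_{jn}\le1$. We may assume that $\sum_n\lambda_{jn}\to\lambda$. Since all $f_0(y_n)$ are positive, $\lambda_{jn}\to0$ as $j\to\infty$ for each $n$. Together with $\|y_n-z_n\|\to0$, this gives

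$$a=\lim_j\sum_{n\ge k}\lambda_{jn}z_n\qquad\text{for every } k.$$

If $\lambda>0$, then $a/\lambda$ belongs to the intersection in (3.9), which is impossible. Hence $\lambda=0$ and $a=0$.

Finally, let $h:=\max\{f_0,f_1+1\}$. By (3.10), $h>0$ on $A$, whereas $h(y_n)\to0$. Thus (iv) fails. □

By Proposition 2.2, statement (iii) holds in a Banach lattice exactly when the lattice is a KB-space. For applications, the following form of the theorem is convenient.

**Corollary 3.1.** *Assume* (W), *and let $A$ be nonempty and boundedly generated. The following statements are equivalent.*

(a) *Every positive functional attains its infimum on $A$.*

(b) *$A$ is weakly $Y_+$-compact.*

(c) *Every weakly lower semicontinuous nondecreasing function $h:Y\to\mathbb R\cup\{+\infty\}$ attains its infimum on $A$.*

*If strictly positive functionals exist, it suffices to test* (a) *on them.*

*Proof.* Each statement depends only on $A+Y_+$, so we may take $A$ bounded, closed and convex. The implications (b)⇒(c)⇒(a) are clear. For the rest, apply Theorem 3.2(ii) with $q=0$ or with $q$ strictly positive. □

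**Remark 3.1.** For $Y_+=\{0\}$, Theorem 3.2(iii) is James' theorem. The conic and one-sided theorems are recovered as follows.

Let $A$ and $D$ be nonempty bounded closed convex sets with $0\notin D$. Suppose that every $f$ with $\inf_Df>0$ attains its infimum on $A$. Take $q\in Y^*$ with $q\ge1$ on $D$, and put $Y_+:=\mathbb R_+D$. Propositions 2.1 and 2.2(a) and Theorem 3.2(ii) give

$$\widetilde A\subseteq A+\mathbb R_+\widetilde D.$$

If $D$ is weakly compact, then $\widetilde A\subseteq Y$, so $A$ is weakly compact. This is the conic theorem of [6, 8].

If $D=A$, put $M:=\sup_Aq$ and $\kappa:=\sup_{u\in\widetilde A}\operatorname{dist}(u,Y)/q(u)$. Writing $u=a+\lambda u'$ with $a\in A$, $\lambda\ge0$ and $u'\in\widetilde A$, we get

$$\operatorname{dist}(u,Y)\le\kappa\,(q(u)-q(a))\le\kappa\,(1-1/M)\,q(u).$$

Hence $\kappa=0$, and $A$ is again weakly compact. This is the one-set form of the one-sided theorem of [6, 7].

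**Example 3.1.** The conclusion of Theorem 3.2(iii) cannot be strengthened to weak compactness of the efficient set. In $\ell_1$, with its natural cone and unit vectors $e_0,e_1,\dots$, let

$$A:=\overline{\operatorname{co}}\big(\{0\}\cup\{e_n-n^{-1}e_0:n\ge1\}\big).$$

For $f\ge0$ we have $\liminf_nf(e_n-n^{-1}e_0)\ge0$, so $f$ attains its infimum on $A$. The set $A$ is not weakly compact. Yet all its points are efficient, because the strictly positive functional $(1,1,\frac12,\frac13,\dots)$ vanishes on $A$.

**Example 3.2.** In $\ell_\infty$, whose cone is solid and normal, the construction in Theorem 3.2 gives the closed convex hull of $0$ and the points

$$y_n=(1+n^{-1/2})\,(n^{-1}e_0-e_1+e_2+\dots+e_{n+1}).$$

All weighted sum problems over this set are solvable, but $y\mapsto\max\{y(0),y(1)+1\}$ has no minimizer on it.

In separable spaces, increasing sequences are the only obstruction, even when (W) fails.

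**Theorem 3.3.** *Let $Y$ be separable. A nonempty bounded convex set $A$ is weakly $Y_+$-compact if and only if both of the following hold:*

(a) *every positive functional attains its infimum on $A$;*

(b) *for every almost increasing sequence $(y_n)$ in $A$, there is $a\in A$ with $f(a)\le\lim_nf(y_n)$ for all $f\in Y_+^*$.*

*Proof.* Condition (a) is clearly necessary. For (b), apply Proposition 2.1 to a weak\* cluster point of $(y_n)$. Sufficiency follows from Theorem 3.1, Lemma 3.3 and Proposition 2.1. □

**Example 3.3.** Separability cannot be omitted in Theorem 3.3. Let $\Gamma$ be uncountable, and let $Y$ be the lattice of bounded countably supported functions on $\Gamma$, with the supremum norm. Let $A$ be its unit ball. Every countable subset of $A$ has a lower bound in $A$, so (a) and (b) hold. However, the sets $\{y:y(\gamma)>-1\}$, $\gamma\in\Gamma$, cover $A$ and have no finite subcover. If $C$ is the convex hull of the point evaluations, the two sides of (3.7) are $0$ and $-1$.

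## 4. CALCULUS RULES FOR STAR EPI-CLOSED MAPPINGS

In this section, $X$ and $Z$ are as in Definition 2.1. For $F:X\rightrightarrows Y$ and $Q\subseteq Y$, write $F^{-1}(Q):=\{x:F(x)\cap Q\ne\emptyset\}$. For $f\in Y_+^*$, put

$$\mu_{F,f}(x):=\inf f(F(x)),\qquad\inf\emptyset:=+\infty.$$

Suppose that the values of $F$ are boundedly generated. Then $\mu_{F,f}>-\infty$. It follows directly from the definition that $F$ is star $Y_+$-epi-closed if and only if, for every $f\in Y_+^*$,

$$\mu_{F,f}\text{ is lower semicontinuous, and the infimum is attained whenever } F(x)\neq\emptyset. \tag{4.1}$$

The next theorem replaces the sufficient condition of [1, Proposition 2.1] by a characterization.

**Theorem 4.1.** *Assume* (W), *and let $F:X\rightrightarrows Y$ have boundedly generated values. Then $F$ is star $Y_+$-epi-closed if and only if its values are weakly $Y_+$-compact and $F^{-1}(Q)$ is closed for every closed convex lower set $Q\subseteq Y$.*

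*Proof.* If the two conditions hold, the infima in (4.1) are attained, and the sets $\{\mu_{F,f}\le r\}=F^{-1}(\{f\le r\})$ are closed. Hence $F$ is star $Y_+$-epi-closed.

Conversely, let $F$ be star $Y_+$-epi-closed. Its values are weakly $Y_+$-compact by (4.1) and Corollary 3.1. Taking $f=0$ shows that its domain is closed.

Let $Q$ be a nonempty closed convex lower set, and let $x_0\notin F^{-1}(Q)$. We must find a neighborhood of $x_0$ missing $F^{-1}(Q)$. Since the domain is closed, we may assume that $F(x_0)\neq\emptyset$.

The set $A:=F(x_0)+Y_+$ is convex, weakly $Y_+$-compact and disjoint from $Q$. The function $\operatorname{dist}(\cdot,Q)$ is convex, continuous and nondecreasing, so it attains a positive minimum on $A$. Hence some $f\in Y^*$ satisfies

$$r:=\sup_Qf<\inf_Af.$$

Since $Q$ is lower, $f\in Y_+^*$. The open set $\{\mu_{F,f}>r\}$ contains $x_0$ and misses $F^{-1}(Q)$. □

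### 4.1. Addition

A sum of bounded closed convex sets need not be closed. Theorem 3.2 removes this difficulty.

**Theorem 4.2.** *Assume* (W). *If $F_1,F_2:X\rightrightarrows Y$ are star $Y_+$-epi-closed and have boundedly generated values, then the same is true of $F_1+F_2$.*

*Proof.* Fix $x$ at which both values are nonempty. Write $F_i(x)+Y_+=B_i+Y_+$, with $B_i$ bounded, closed and convex. The norm closure $B$ of $B_1+B_2$ lies in the weak\* compact set $\widetilde B_1+\widetilde B_2$. By Theorem 4.1 and Proposition 2.1, every point of $B$ is above a point of $B_1+B_2$. Therefore

$$F_1(x)+F_2(x)+Y_+=B+Y_+.$$

Thus $F_1+F_2$ has boundedly generated values. Since $\mu_{F_1+F_2,f}=\mu_{F_1,f}+\mu_{F_2,f}$, with attained infima, (4.1) holds for the sum. □

### 4.2. Composition

For composition, condition (W) is both sufficient and necessary.

**Theorem 4.3.** *Assume* (W). *Let $F:X\rightrightarrows Y$ be star $Y_+$-epi-closed with boundedly generated values, and let $H:Y\rightrightarrows Z$ be $Z_+$-convex and nondecreasing.*

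(i) *If $H$ is $Z_+$-epi-closed, then so is $H\circ F$. In particular, $F$ is $Y_+$-epi-closed.*

(ii) *If $H$ is star $Z_+$-epi-closed, then so is $H\circ F$.*

*If* (W) *fails, then both composition rules fail for some constant mapping $F$ with a bounded closed convex value and some Lipschitz convex nondecreasing function $H:Y\to\mathbb R$.*

*Proof.* (i) Let $(x,z)$ belong to the closure of $\operatorname{epi}(H\circ F)$. For each convex open neighborhood $V$ of $z$, put

$$Q_V:=\overline{\{y\in Y:(H(y)+Z_+)\cap V\ne\emptyset\}}.$$

This set is convex because $H$ is $Z_+$-convex, and lower because $H$ is nondecreasing. The point $x$ lies in the closure of $F^{-1}(Q_V)$, so $F(x)\cap Q_V\neq\emptyset$ by Theorem 4.1.

The sets $Q_V$ are weakly closed and directed downwards, and $F(x)$ is weakly $Y_+$-compact. Hence some $y\in F(x)$ belongs to all of them. Then $(y,z)$ lies in the closure of $\operatorname{epi}H$, and so in $\operatorname{epi}H$. Thus $(x,z)\in\operatorname{epi}(H\circ F)$. The assertion about $F$ is the case $H(y)=\{y\}$.

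(ii) Apply (i) to $g\circ H$ for each $g\in Z_+^*$.

If (W) fails, take $A$ and $h$ from the proof of Theorem 3.2. The constant mapping $F\equiv A$ is star $Y_+$-epi-closed, whereas $\operatorname{epi}(h\circ F)=X\times(0,+\infty)$ is not closed. □

## 5. EXISTENCE OF EFFICIENT SOLUTIONS AND DUALITY

Let $Z$ now be a Banach space ordered by a closed convex pointed cone $Z_+$. Given $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$ and $C\subseteq X$, consider the problem

$$(\mathrm P)\qquad\begin{cases}\text{Minimize } F(x),\\ G(x)\cap-Z_+\ne\emptyset,\\ x\in C.\end{cases}$$

Optimality conditions at a given solution of (P) were obtained in [1, Theorem 5.2]. Here we prove that solutions exist.

Let $S$ be the feasible set. A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is *efficient* if $F(S)\cap(\bar y-Y_+)=\{\bar y\}$. The *joint image* of (P) is

$$M:=\bigcup_{x\in C}F(x)\times G(x),$$

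and $Y\times Z$ is ordered by $K:=Y_+\times Z_+$. The Lagrangian problems are

$$(\mathrm L_{f,g})\qquad\text{Minimize } f(y)+g(z)\ \text{ over } (y,z)\in M,\qquad(f,g)\in Y_+^*\times Z_+^*.$$

The set $M$ is boundedly generated, for example, when $X=Y$, $F$ is the identity, $G$ is continuous and affine, and $C$ is bounded, closed and convex.

**Theorem 5.1.** *Assume that $Y_+$ and $Z_+$ satisfy* (W), *that $M$ is boundedly generated, and that $F(S)\ne\emptyset$. Suppose that every problem $(\mathrm L_{f,g})$ has a solution. Then:*

(i) *$F(S)$ is weakly $Y_+$-compact, and for every $y\in F(S)$ there is an efficient solution $(\bar x,\bar y)$ of* (P) *with $\bar y\le y$;*

(ii) *for every $f\in Y_+^*$,*

$$\min_{y\in F(S)}f(y)=\sup_{g\in Z_+^*}\ \min_{(y,z)\in M}\,[f(y)+g(z)]. \tag{5.1}$$

*Proof.* The cone $K$ satisfies (W), so $M$ is weakly $K$-compact by Corollary 3.1.

(i) Let weakly open upper sets $W_i$ cover $F(S)$. The sets $W_i\times Z$, together with $Y\times(Z\setminus-Z_+)$, are weakly open upper sets covering $M$. A finite subcover of $M$ yields one of $F(S)$.

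Consequently, for every chain $(y_i)$ in $F(S)$, the weakly closed lower sets $y_i-Y_+$ have a common point in $F(S)$. Zorn's lemma gives a minimal point of $F(S)$ below any prescribed point.

(ii) The minimum on the left exists by (i), and it is at least the right side $\nu$. Write $M+K=B+K$ with $B$ bounded, closed and convex. Theorem 2.1 on $\widetilde B$ gives $(u,v)\in\widetilde B$ such that

$$f(u)+g(v)\le\nu\qquad\text{for all } g\in Z_+^*.$$

Hence $v\le0$ and $f(u)\le\nu$. By Proposition 2.1 applied to $B$, and since $B\subseteq M+K$, there is $(y,z)\in M$ with $(y,z)\le(u,v)$. Then $z\le0$, so $y\in F(S)$ and $f(y)\le\nu$. □

Theorem 5.1 uses no Slater or Attouch–Brézis condition, and it does not assert that the supremum in (5.1) is attained. Its assumption on $Y_+$ cannot be weakened.

**Example 5.1.** Let $Y_+$ be any closed convex pointed cone failing (W), and take $A$, $f_0$, $f_1$ and $(y_n)$ from the proof of Theorem 3.2. Put

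$$X=Y,\qquad Z=\mathbb R,\qquad Z_+=\mathbb R_+,\qquad C=A,\qquad F(x)=\{x\},\qquad G(x)=\{f_0(x)\}.$$

Then $M$ is bounded, closed and convex, and all Lagrangian problems are solvable. By (3.10), $S=\{0\}$. For $f=f_1$, the left side of (5.1) is therefore $0$. The right side is at most $-1$, because $(f_1+\lambda f_0)(y_n)\to-1$ for every $\lambda\ge0$.
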